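\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,geometry,hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Problem}{Problem}[section]
\newcommand{\FF}{\mathbb{F}}

\begin{document}

\title[Limits of the graph spectral method]{Limits of the Graph Spectral Method for the Gilbert-Varshamov Bound over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ye, Zhang, Li, Wang, Yan and Ma construct linear codes by repeatedly restricting the Gilbert graph to the kernel of a character with minimum eigenvalue. We prove that their algorithm always attains the Varshamov bound, and that for the following parameters this guarantee cannot be raised by more than one dimension: $d/n\to\delta\in(0,1)$, and $q$ is a prime with either $6n^2\le q\le c_\delta n^3$, or $q\ge n^3$ and $n-d$ odd. If also $\log q=o(n)$, then for some way of breaking ties the output is exponentially smaller than a Reed-Solomon code. For two other families of parameters we prove a large loss for every way of breaking ties. We also find the exact dimension of the output for $q=3$, $d=4$ and large $n$, and disprove the conjecture that tied characters give isomorphic subgraphs.
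\end{abstract}

\maketitle

\section{Introduction}

Throughout, $q$ is a prime and $2\le d\le n$. For a vector $u$ over $\FF_q$, write $w(u)$ and $z(u)$ for its numbers of nonzero and zero entries. Let $A_q(n,d)$ be the largest size of a code in $\FF_q^n$ with minimum distance at least $d$, and put
\[k=n-d+1,\qquad V_q(n,r)=\sum_{i=0}^r\binom ni(q-1)^i .\]
The Singleton bound is $A_q(n,d)\le q^k$. Linear codes attaining it are called MDS, and Reed-Solomon codes attain it when $q\ge n$ \cite{MS}. We say that a linear code of distance at least $d$ and dimension $k-j$ has \emph{defect} $j$. The classical lower bounds are the following.

\begin{Proposition}[Gilbert \cite{Gil}, Varshamov \cite{Var}]
We have $A_q(n,d)\ge q^n/V_q(n,d-1)$. If $q^r>V_q(n-1,d-2)$, some linear code of length $n$ and distance at least $d$ has dimension at least $n-r$.
\end{Proposition}

For fixed $q$ and fixed $d/n<1-1/q$, Jiang and Vardy \cite{JV} and Vu and Wu \cite{VW} improved Gilbert's bound by a factor of order $n$. The same factor was obtained for linear codes in \cite{GZ} at special parameters, and recently in general \cite{YZ1,Sag}; see \cite{YZ2} for a deterministic binary construction. The work of Jiang and Vardy is based on the following graph.

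\begin{Definition}[\cite{JV}]
The Gilbert graph $G_{q,n,d}$ joins two distinct vectors $u,u'\in\FF_q^n$ when $w(u-u')\le d-1$.
\end{Definition}

Ye, Zhang, Li, Wang, Yan and Ma \cite{Ye} proposed a spectral method. Their algorithm restricts this graph to the kernel of a character with minimum eigenvalue, and repeats until no edge remains. They ask for the asymptotic form of the resulting bound (Problem 4.1 there) and whether other eigenvalues are much better (Problem 4.4). They also conjecture that tied characters give isomorphic subgraphs (Conjecture 4.1). We know of no earlier asymptotic analysis of the output. The closest result is \cite[Lemma 2.7]{BCIM}, which locates the minimum of a Krawtchouk polynomial for large $q$ and thereby determines the first step.

In this paper we follow the algorithm until its loss is irreversible. Call any sequence of permitted choices a \emph{run}, and put
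\[B=\binom{n-1}{d-2}=\binom{n-1}{k},\qquad J=\lfloor\log_qB\rfloor .\]
We show that every run attains the Varshamov bound, and so has defect at most $J$. Our main result is that \emph{some run has defect at least $J-1$}, provided that $k\ge2$, $d\ge3$, $q>20kd$, and one of the following holds:
\begin{itemize}
\item[(A)] $4q\le k(k+1)(d-3)$;
\item[(B)] $k$ is even and $q\ge d(k+1)^2$.
\end{itemize}
In this range, with $d/n\to\delta\in(0,1)$ and $\log q=o(n)$, the worst output is therefore smaller than the optimum by the factor $2^{(h_2(\delta)+o(1))n}$, where $h_2$ is the binary entropy. Other eigenvalues reach the optimum. The cause is that the minimum eigenvalue keeps a large clique intact.

For two families with $k$ even we obtain a loss for \emph{every} run. In the first, $d/n\to\delta$ and $q$ is of order $B$, and the method beats Gilbert's bound by only a constant factor. In the second, $k\le\ln n/(5\ln\ln n)$ and $q$ is of order $nk^2$, and the output has dimension $1$ instead of $k$. These results concern the method; we claim no new bound on $A_q(n,d)$.

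Section \ref{sec:2} computes the spectrum of the subgraphs that occur. Section \ref{sec:3} proves the bounds, treats $q=3$, $d=4$, and gives a binary counterexample to the conjecture. Section \ref{sec:4} lists what remains open.

\section{The Spectrum of the Subgraphs}\label{sec:2}

For a subspace $V\subseteq\FF_q^n$, let $G[V]$ be the induced subgraph of $G_{q,n,d}$. Let $S(V)$ be the set of vectors in $V$ of weight at most $d-1$, including $0$, and let $N(V)=|S(V)|$. With $\omega=e^{2\pi i/q}$, put
\[\Lambda(\varphi)=\sum_{u\in S(V)}\omega^{\varphi(u)}\]
for each linear functional $\varphi$ on $V$. Since $G[V]$ is a Cayley graph, its eigenvalues are the numbers $\Lambda(\varphi)-1$. Since $S(V)$ is closed under scalar multiplication,
\begin{equation}\label{eq:N}
qN(\ker\varphi)=N(V)+(q-1)\Lambda(\varphi).
\end{equation}
These are Lemmas 3.1 and 3.2 of \cite{Ye}. Their algorithm reads as follows.

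\medskip
\noindent\textbf{Algorithm 1.} Set $V_0=\FF_q^n$. While $N(V_t)>1$, choose a functional $\varphi$ on $V_t$ minimizing $\Lambda$, and set $V_{t+1}=\ker\varphi$. Output the last subspace.
\medskip

A graph with an edge has an eigenvalue at most $-1$, so $N(V_{t+1})\le N(V_t)/q$. Hence the lower bound $|V_t|/N(V_t)$, on which \cite[Theorem 3.3]{Ye} rests, never exceeds the size of the output.

For the rest of this section assume $k\ge2$, $d\ge3$ and $q>20kd$. Write $Q=q-1$.

\begin{Definition}
Let $0\le b\le d-1$ and $0\le s\le k-1$. A subspace has \emph{type $(b,s)$} if, after permuting coordinates, it equals $C\times\FF_q^b$ for an MDS code $C$ of length $m=n-b$ and dimension $\kappa=k-s$. Its codimension is $t=m-\kappa=d-1-b+s$.

Let $x_1,\dots,x_m$ be the coordinate functionals of $C$. Any $\kappa$ of them form a basis of the dual space. A functional $\ell$ on $C$ is \emph{generic} if it is not in the span of any $\kappa-1$ of them.
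\end{Definition}

The space $\FF_q^n$ has type $(d-1,0)$. If $V$ has type $(b,s)$, the cosets of $0\times\FF_q^b$ are cliques, so its independence number satisfies
\begin{equation}\label{eq:clique}
\alpha(G[V])\le q^{k-s}.
\end{equation}

Write a functional on $V$ as $\varphi(c,y)=\ell(c)+\langle v,y\rangle$, and put $a=w(v)$. Suppose $\ell$ is generic and $\kappa\ge2$. Then both $\ker\ell$ and $\{(c,\ell(c)):c\in C\}$ are MDS codes; this is the usual extension of an MDS code, see \cite{SR}.
\begin{itemize}
\item If $a=0$, we call $\varphi$ \emph{shrinking}. Its kernel has type $(b,s+1)$.
\item If $a=1$, we call $\varphi$ \emph{lengthening}. Its kernel has type $(b-1,s)$.
\end{itemize}
When $t=0$ the splitting $\FF_q^k\times\FF_q^{d-1}$ is not unique. In that case we order the coordinates so that the support of $\varphi$ comes first. Then $\ell$ is generic whenever $a\ge1$.

The eigenvalues will be expressed through the Krawtchouk values
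\[\gamma(i,r)=[T^{k-1}]\,(T-1)^{k-1+i}(T+Q)^r\qquad(i\ge1-k,\ \ 0\le r\le d-2),\]
where $[T^h]$ extracts a coefficient. We estimate them by their leading term, as in \cite[Lemma 2.7]{BCIM}. Put $\varepsilon=(k-1)(d-2)/Q<1/20$.

\begin{Lemma}\label{lem:gamma}
There is $\theta\in[1-\varepsilon,1]$, depending on $i$ and $r$, such that
\[\gamma(i,r)=\begin{cases}\theta(-1)^i\binom{k-1+i}{i}Q^r,& i\ge0,\\[2pt] \theta\binom r{-i}Q^{r+i},& i\le0.\end{cases}\]
\end{Lemma}

\begin{proof}
We have $\gamma(i,r)=\sum_p(-1)^{i+p}\binom{k-1+i}{k-1-p}\binom rpQ^{r-p}$, where $p\ge\max(0,-i)$. The signs alternate, and the ratio of consecutive absolute values is
\[\frac{k-1-p}{i+p+1}\cdot\frac{r-p}{p+1}\cdot\frac1Q\le\varepsilon .\]
The stated expressions, without $\theta$, are the first terms.
\end{proof}

The next formula uses the expansion over zero sets that also gives the weight distribution of an MDS code \cite[Chapter 11]{MS}. For $1\le p\le\kappa$ define
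\[g_{0,p}=\sum_{r=0}^{b-1}q^{b-1-r}\gamma(1-s-p,r),\qquad g_{a,p}=\gamma(a-s-p,b-a)\quad(a\ge1),\]
and put $E_a=\sum_{p=1}^\kappa\binom m{\kappa-p}g_{a,p}$. Let $\nu_p$ be the number of $(\kappa-p)$-subsets of $\{x_1,\dots,x_m\}$ whose span contains $\ell$.

\begin{Theorem}\label{thm:spectrum}
If $V$ has type $(b,s)$ with $b\ge1$, then
\begin{equation}\label{eq:spec}
\Lambda(\varphi)=q^b\mathbf 1_{a=0}-E_a+\sum_{p=1}^\kappa g_{a,p}q^p\nu_p .
\end{equation}
\end{Theorem}

\begin{proof}
A vector $(c,y)\in V$ lies in $S(V)$ exactly when $z(c)+z(y)\ge k$. Let
\[F(T)=\sum_{y\in\FF_q^b}\omega^{\langle v,y\rangle}T^{z(y)}=(T-1)^a(T+Q)^{b-a},\qquad P_a(T)=\frac{F(T)-F(1)}{T-1}.\]
Thus $P_0=\sum_{r=0}^{b-1}q^{b-1-r}(T+Q)^r$, and $P_a=(T-1)^{a-1}(T+Q)^{b-a}$ for $a\ge1$. In both cases $g_{a,p}=[T^{k-1}](T-1)^{\kappa-p}P_a$.

The word $c=0$ contributes $F(1)=q^b\mathbf 1_{a=0}$ to $\Lambda(\varphi)$. A word $c\ne0$ has $z(c)\le\kappa-1$ and contributes
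\[\omega^{\ell(c)}\sum_{h\ge k-z(c)}[T^h]F=\omega^{\ell(c)}[T^{k-1}]\,T^{z(c)}P_a .\]
Expand $T^{z(c)}=\sum_Z(T-1)^{|Z|}$ over the subsets $Z$ of the zero set of $c$. If $|Z|=\kappa-p$, the words vanishing on $Z$ form a space of dimension $p$. The sum of $\omega^{\ell(c)}$ over its nonzero words is $q^p-1$ if $\ell$ is in the span of $\{x_i:i\in Z\}$, and $-1$ otherwise. Summing over $Z$ gives \eqref{eq:spec}.
\end{proof}

A generic $\ell$ has all $\nu_p=0$. So all shrinking functionals have the same value $\Lambda_0=q^b-E_0$, and all lengthening functionals have the same value $\Lambda_1=-E_1$. We now identify the minimum. Put
\[R(b,s)=\binom{n-b}{k-s-1}\binom{b-1}{s+1}.\]

\begin{Theorem}\label{thm:min}
Let $V$ have type $(b,s)$ with $b\ge s+2$ and $\kappa\ge2$, and suppose that $C$ has a generic functional.
\begin{enumerate}
\item[(a)] If $R(b,s)\ge2q^{s+1}$, the minimizers of $\Lambda$ are exactly the shrinking functionals.
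\item[(b)] If $s\ge1$, or $t=0$, or \textup{(B)} holds, every minimizer is shrinking or lengthening.
\end{enumerate}
\end{Theorem}

\begin{proof}
Put $H=\binom m{\kappa-1}$, $M=HQ^{b-s-1}$ and $W=\binom{b-1}sM$. We shall use
\begin{equation}\label{eq:small}
(q/Q)^{b-s-1}\le1+\frac{2(d-2)}Q\le1+\frac1{20},\qquad \frac{2k}Q\le\frac1{30}.
\end{equation}

\emph{Case 1: $a\le1$.} By Lemma \ref{lem:gamma}, $g_{0,p}\ge g_{1,p}\ge0$ for all $p$, and $g_{1,1}>0$. So for either value of $a$, the minimum of \eqref{eq:spec} is attained exactly at the generic $\ell$. Keeping only the terms with $p=1$, we get
\begin{equation}\label{eq:L1}
\Lambda_1\le-(1-\varepsilon)W
\end{equation}
and
\[E_0-E_1\ge(1-\varepsilon)M\sum_{r=s}^{b-2}\binom rs=(1-\varepsilon)\binom{b-1}{s+1}M .\]
If $R(b,s)\ge2q^{s+1}$, then $q^b\le\frac12\binom{b-1}{s+1}Hq^{b-s-1}\le0.525\binom{b-1}{s+1}M$. Therefore
\begin{equation}\label{eq:L0}
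R(b,s)\ge2q^{s+1}\quad\Longrightarrow\quad\Lambda_0\le\Lambda_1-0.4M .
\end{equation}

\emph{Case 2: $2\le a\le s+1$.} Again all $g_{a,p}\ge0$, so $\Lambda(\varphi)\ge-E_a$. The identity $(T+Q)-(T-1)=q$ gives
\[g_{a-1,p}-g_{a,p}=q\,\gamma(a-1-s-p,b-a)\ge0 .\]
The inequality is strict for $p=1$, because $b\ge s+2$. Hence $E_1>E_2>\dots>E_{s+1}$, and $\Lambda(\varphi)>\Lambda_1$.

\emph{Case 3: $a=s+e$ with $e\ge2$.} Here $g_{a,p}=\gamma(e-p,b-a)$ can be negative. Lemma \ref{lem:gamma} and $b/Q\le1/k$ give $|g_{a,p}|\le k^{e-p}Q^{b-a}$ for all $p$. Also $\binom m{\kappa-p}\le H(k/2)^{p-1}$. Thus
\begin{equation}\label{eq:E}
|E_a|\le2Hk^{e-1}Q^{b-a}=2M(k/Q)^{e-1}\le2kW/Q .
\end{equation}

Let $\Sigma$ be the last sum in \eqref{eq:spec}. We claim that
\begin{equation}\label{eq:Sigma}
\Sigma\ge-\eta\binom{b-1}sHq^{b-s-1},\qquad
\eta=\begin{cases}0,&t=0,\\ 3/4,&s\ge1,\\ k/(k+1),&s=0,\ t\ge1,\ k\text{ even},\\ 1,&\text{otherwise.}\end{cases}
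\end{equation}
If $t=0$, then $\ell$ is generic and $\Sigma=0$. Suppose $t\ge1$. For each $\kappa$-subset $I$ of $\{1,\dots,m\}$, let $z_I$ be the number of zero coefficients of $\ell$ in the basis $\{x_i:i\in I\}$. Counting pairs consisting of a set $I$ and a $(\kappa-p)$-subset of it whose span contains $\ell$, we find $\binom{t+p}p\nu_p=\sum_I\binom{z_I}p$. Hence
\[\Sigma=\sum_I\Phi(z_I),\qquad\Phi(z)=\sum_{p=1}^zg_{a,p}\,q^p\binom zp\Big/\binom{t+p}p .\]
The terms of $\Phi(z)$ with $p\ge e$ are nonnegative. Those with $p\le\min(z,e)$ have sign $(-1)^{e-p}$. Their absolute values increase with $p$, since $t+e\le d-1$ and the ratio of consecutive ones is at least
\[(1-\varepsilon)\,\frac{e-p}{k-1+e-p}\cdot q\cdot\frac{z-p}{t+p+1}\ge\frac{(1-\varepsilon)q}{kd}>1 .\]
So $\Phi(z)\ge0$ if $z=0$ or $z\ge e$. For $1\le z\le e-1$ the last term dominates, and
\[-\Phi(z)\le\frac{\binom{k-1+e-z}{e-z}Q^{b-a}q^z}{\binom{t+z}z}\le\frac{kq^{b-s-1}}{\binom{t+e-1}{e-1}} .\]
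The second inequality holds because the middle expression grows by a factor of at least $q/(kd)$ when $z$ increases by one.

There are $\binom m\kappa=H(t+1)/\kappa$ sets $I$. If $\rho$ is the proportion of them with $1\le z_I\le e-1$, then
\[\Sigma\ge-\rho\cdot\frac k\kappa\cdot\frac{t+1}{\binom{t+e-1}{e-1}}\cdot Hq^{b-s-1}.\]
The third factor is $1$ for $e=2$ and at most $2/3$ for $e\ge3$. If $s\ge1$, then
\[k/\kappa\le1+s/2\le\tfrac34(s+1)\le\tfrac34\tbinom{b-1}s .\]
If $s=0$, then $k/\kappa=1$. This proves \eqref{eq:Sigma}, except when $s=0$, $e=2$ and $k$ is even.

In that case we use the parity obstruction familiar from Steiner systems. Fix a set $K$ of $k+1$ coordinates. Suppose that $\ell$ has exactly one zero coefficient in the basis $K\setminus\{i\}$, at position $i'$. Then it has exactly one zero coefficient in the basis $K\setminus\{i'\}$, at position $i$. So the $k$-subsets of $K$ with $z_I=1$ come in pairs, and there are at most $k$ of them. Averaging over $K$ gives $\rho\le k/(k+1)$, which completes the proof of \eqref{eq:Sigma}.

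Combining \eqref{eq:small}, \eqref{eq:E} and \eqref{eq:Sigma}, in Case 3 we have
\begin{equation}\label{eq:case3}
\Lambda(\varphi)\ge-\Big(\eta+\frac{2(d-2)+2k}Q\Big)W .
\end{equation}
By \eqref{eq:L1}, this exceeds $\Lambda_1$ whenever
\[\eta+\varepsilon+\frac{2(d-2)+2k}{Q}=\eta+\frac{(k+1)(d-2)+2k}Q<1 .\]
For $\eta\le3/4$ this follows from \eqref{eq:small}. For $\eta=k/(k+1)$ it is equivalent to $d(k+1)^2-2(k+1)<Q$, which follows from (B). This proves (b). By \eqref{eq:L0}, it also proves (a) when $s\ge1$ or $t=0$.

Finally, let $s=0$ and $R(b,0)\ge2q$, so that $W=M$. Then \eqref{eq:case3} gives $\Lambda(\varphi)\ge-1.09M$, while \eqref{eq:L1} and \eqref{eq:L0} give $\Lambda_0\le-1.35M$. This finishes (a).
\end{proof}

\section{Limits of the Lower Bound}\label{sec:3}

We begin with a guarantee that needs no assumption on the parameters.

\begin{Theorem}\label{thm:var}
If $q^r>V_q(n-1,d-2)$, every run stops after at most $r$ steps. In particular, every run has defect at most $J$.
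\end{Theorem}

\begin{proof}
Let $D_i(V)$ be the number of $u\in S(V)$ with $u_i\ne0$, and let $\varphi$ minimize $\Lambda$. Compare the $q$ functionals $u\mapsto\varphi(u)+\beta u_i$, where $\beta\in\FF_q$. They agree on vectors with $u_i=0$, and every other vector lies in exactly one of their kernels. By \eqref{eq:N}, the kernel with $\beta=0$ contains the fewest vectors of $S(V)$. Hence $D_i(\ker\varphi)\le D_i(V)/q$ for every $i$.

Initially $D_i=(q-1)V_q(n-1,d-2)$, and $D_i$ is always a multiple of $q-1$. So all $D_i$ vanish within $r$ steps. Since $V_q(n-1,d-2)\le Bq^{d-2}$, we may take $r=d-1+J$.
\end{proof}

\begin{Definition}
A prime $q$ is \emph{admissible} for $(n,d)$ if $k\ge2$, $d\ge3$, $q>20kd$, and (A) or (B) holds.
\end{Definition}

An admissible $q$ exceeds $n$, so $A_q(n,d)=q^k$. The next lemma finds a value of $b$ at which the algorithm is forced to shrink.

\begin{Lemma}\label{lem:barrier}
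Let $q$ be admissible, and let $j\ge1$ be an integer with $18\sqrt j\,q^j\le B$. Put $b^*=\lceil j(n+1)/(k+1)\rceil$. Then $j\le k-1$, $\ j+1\le b^*\le d-1$, and
\[R(b^*,s)\ge2q^{s+1}\qquad(0\le s\le j-1).\]
\end{Lemma}

\begin{proof}
Put $x=k+1$ and $y=d-1$, so that $x+y=n+1$ and $q>xy$. We have
\[q^j\le B=\binom{x+y-2}{x-1}\le\min(y^{x-1},x^{y-1}).\]
In particular $q^j<q^k$, so $j\le k-1$. A weighted geometric mean gives
\[q^j\le(y^x)^{y/(x+y)}(x^y)^{x/(x+y)}\le q^{xy/(x+y)} .\]
Hence $j(x+y)/x\le y$, and $b^*\le d-1$. Clearly $b^*>j$.

Let $X$ be the number of elements of a random $k$-subset of $\{1,\dots,n-1\}$ that are less than $b^*$. Then $R(b^*,j-1)=B\Pr(X=j)$. This hypergeometric variable has a mode at $\lfloor b^*(k+1)/(n+1)\rfloor=j$. Its variance is at most its mean, which is $(b^*-1)k/(n-1)\le2j$. By Chebyshev's inequality, a set of at most $4\sqrt{2j}+1$ integers carries probability at least $3/4$. Thus $\Pr(X=j)\ge1/(9\sqrt j)$, and $R(b^*,j-1)\ge2q^j$.

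Finally, $R(b^*,s+1)\le kd\,R(b^*,s)\le qR(b^*,s)$ for $s\le j-2$. This gives the inequality for all smaller $s$.
\end{proof}

\begin{Theorem}\label{thm:main}
Let $q$ be admissible, and let $j\ge1$ be an integer with $18\sqrt j\,q^j\le B$.
\begin{enumerate}
\item[(a)] Some run has defect at least $j$.
\item[(b)] If $j=1$, or if $2\big((k+1)^2q/n\big)^j\le q$, every run has defect at least $j$.
\end{enumerate}
Consequently, for every admissible $q$ the largest defect of a run is $J-1$ or $J$.
\end{Theorem}

\begin{proof}
Consider a run while it visits types $(b,s)$ with $b\ge b^*$ and $s\le j-1$, starting from $(d-1,0)$. By Lemma \ref{lem:barrier}, such types satisfy $b\ge s+2$ and $\kappa\ge2$. Suppose for now that a generic functional exists at each of these stages.

Then each step is shrinking or lengthening. Under (B), this is Theorem \ref{thm:min}(b). Under (A), that statement covers $t=0$ and $s\ge1$. The first other type that can arise is $(d-2,0)$. There $R(d-2,0)=k(k+1)(d-3)/2\ge2q$ forces a shrinking step, after which $s\ge1$.

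By Lemma \ref{lem:barrier} and Theorem \ref{thm:min}(a), no lengthening step is possible at $b=b^*$. So the run reaches a type $(b,j)$, and by \eqref{eq:clique} its output has at most $q^{k-j}$ words. It remains to deal with the existence of generic functionals.

(a) We keep $C$ in the generalized Reed-Solomon form
\[C=\{(\beta_1f(\alpha_1),\dots,\beta_mf(\alpha_m)):\deg f<\kappa\},\]
with distinct $\alpha_i$ and nonzero $\beta_i$. The initial code $\FF_q^k$ has this form. As $m<q$, there is an unused point $\alpha\in\FF_q$, and $f\mapsto f(\alpha)$ is generic. The values $\Lambda_0$ and $\Lambda_1$ do not depend on the generic functional, so a minimizer can be formed with this one. Lengthening adds the evaluation point $\alpha$. Shrinking writes $f=(X-\alpha)f_1$ and replaces $\beta_i$ by $\beta_i(\alpha_i-\alpha)$. Both preserve the form of $C$.

(b) First let $j=1$. Suppose a run with defect $0$ passes through $C\times\FF_q^b$ of type $(b,0)$, with $b\ge b^*$. Its output is an MDS code of dimension $k$, and projects bijectively onto $C$. Any of the last $b$ coordinates is then a generic functional on $C$. So the argument above applies to this run, a contradiction.

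Now assume $2((k+1)^2q/n)^j\le q$. A vector space over $\FF_q$ is not a union of $q$ hyperplanes. So it suffices to show, by induction along the run, that $H=\binom m{\kappa-1}\le q$ at each stage considered. Initially $H=k$. A shrinking step multiplies $H$ by $(\kappa-1)/(t+2)$ and a lengthening step by $(m+1)/(t+2)$; both factors are at most $k$. A lengthening step requires $b-1\ge b^*\ge jn/(k+1)$ and $R(b,s)<2q^{s+1}$. Just before such a step, therefore,
\[H<\frac{2q^{s+1}}{\binom{b-1}{s+1}}\le2\Big(\frac{jq}{b-1}\Big)^{s+1}\le2\Big(\frac{(k+1)q}n\Big)^j .\]
Each stage considered is at most $j-1$ shrinking steps after the start or after the latest lengthening step. Hence $H\le2(k(k+1)q/n)^j\le q$.

For the last assertion, Theorem \ref{thm:var} gives the upper bound. If $J\ge2$, apply (a) with $j=J-1$. This is allowed because $B<q^k$, so that $18\sqrt j\le18k<q$.
\end{proof}

\begin{Remark}\label{rem:RS}
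If we always take the lengthening step in the proof of (a), we reach a Reed-Solomon code with $q^k$ words after $d-1$ steps. So the eigenvalue $\Lambda_1-1$ leads to an optimal code where the minimum eigenvalue does not. Moreover, \eqref{eq:clique} bounds all independent sets. Once type $(b,j)$ is reached, no method of selecting a code inside the subgraph, linear or not, can recover the loss.
\end{Remark}

We can now give the asymptotic form of the spectral bound in these ranges.

\begin{Corollary}\label{cor:linear}
Let $d/n\to\delta\in(0,1)$, and let $n$ be large.
\begin{enumerate}
\item[(a)] Suppose that $6n^2\le q\le\delta(1-\delta)^2n^3/5$, or that $q\ge n^3$ and $n-d$ is odd. Then the smallest output has dimension at most one above the Varshamov bound. If also $\log q=o(n)$, its size is
\[2^{-(h_2(\delta)+o(1))n}A_q(n,d).\]
\item[(b)] Suppose that $n-d$ is odd and $B/36\le q\le B/18$. Then every output has at most $A_q(n,d)/q$ words, and exceeds Gilbert's bound by a factor of at most $36n/(d-1)$.
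\end{enumerate}
\end{Corollary}

\begin{proof}
We have $B=2^{(h_2(\delta)+o(1))n}$, and $q$ is admissible in all cases. The Varshamov bound gives dimension at least $k-J$, and the smallest output has dimension $k-J$ or $k-J+1$. This proves (a). For (b), apply Theorem \ref{thm:main}(b) with $j=1$. The output has at most $q^{k-1}\le36q^k/B$ words, whereas
\[\frac{q^n}{V_q(n,d-1)}\ge\frac{q^k}{\binom n{d-1}}=\frac{d-1}n\cdot\frac{q^k}B .\qedhere\]
\end{proof}

At low rates the loss can be almost total, even when $q$ is nearly linear in $n$.

\begin{Corollary}\label{cor:one}
Let $n$ be large, let $k$ be even with $2\le k\le\ln n/(5\ln\ln n)$, and let $5n(k+1)^2\le q\le10n(k+1)^2$. Then every run outputs a code of dimension $1$, although $A_q(n,d)=q^k$.
\end{Corollary}

\begin{proof}
The prime $q$ is admissible by (B). Take $j=k-1$. Since $(k+1)^k\le n^{1/5}$ and $B\ge(n/2k)^k$, we have
\[18\sqrt j\,q^j/B\le n^{-2/5+o(1)},\qquad 2\big((k+1)^2q/n\big)^j\le n^{4/5+o(1)}.\]
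By Theorem \ref{thm:main}(b), every run has defect at least $k-1$. Theorem \ref{thm:var} gives the reverse inequality, as $B<q^k$.
\end{proof}

Primes in the ranges of Corollaries \ref{cor:linear}(b) and \ref{cor:one} exist by Bertrand's postulate.

Some assumption on $q$ is needed in Theorem \ref{thm:main}, as the next result shows. Recall that a \emph{cap} in $\FF_3^r$ is a set in which no three distinct points sum to zero.

\begin{Proposition}\label{pro:ternary}
For $q=3$, $d=4$ and large $n$, every run has exactly $1+\lceil\log_2n\rceil$ steps.
\end{Proposition}

\begin{proof}
On $\FF_3^n$, a functional of weight $x+1$ has
\[\Lambda=[T^3](1-T)^x(1+2T)^{n-1-x}=(2n-3x)^3/6+O(n^2)\]
by \cite[Theorem 2.7]{Ye}. So a minimizer has $x\ge0.9n$. In this range, increasing $x$ by one changes $\Lambda$ by
\[-3[T^2](1-T)^x(1+2T)^{n-2-x}=-\tfrac32(2n-3x)^2+O(n)<0 .\]
Thus the first check has full support. After scaling coordinates it is the all-one vector.

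From now on the columns of the check matrix have the form $(1,p_i)$. Group equal columns into classes, and suppose that the distinct points $p_i$ form a cap. Then every nonzero word of weight at most $3$ lies in one class, and is of the form $\pm(e_i-e_h)$ or $\pm(e_i+e_h+e_l)$. So the next check is optimized separately on each class. If it takes its three values $a$, $b$ and $c$ times on a class of size $m$, then $(f-m)/3$ such words survive there, where $f=a^3+b^3+c^3+6abc$.

Among splittings with $abc=0$, the best is the balanced splitting in two, which has $f\le(m^3+3m)/4$. Schur's inequality gives $m^3\le4(a^3+b^3+c^3)+15abc$. So $abc>0$ implies $f\ge(m^3+9(m-2))/4$, which is larger when $m\ge4$. Hence all classes of size at least $4$ are halved, and halving preserves the cap property.

After $\lceil\log_2n\rceil-2$ halvings the largest class has size $3$ or $4$. One more step leaves a nonempty set of nonzero words of weight at most $3$, whose supports are disjoint up to the identification of $u$ with $-u$. This holds also for the tied splitting $(1,1,1)$ of a class of size $3$. A last step removes them all.
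\end{proof}

The redundancy here is $(1.584\ldots)\log_3n+O(1)$, against $2\log_3n+O(1)$ for the Varshamov bound. So the algorithm gains a power of $n$. It also loses a power of $n$: products of the classical $20$-point cap in $\FF_3^4$ give codes of redundancy $(1.466\ldots)\log_3n+O(1)$, and larger caps are known \cite{Edel}.

Finally, the choice among tied characters matters, even for binary codes.

\begin{Proposition}\label{pro:binary}
For $(q,n,d)=(2,8,5)$, two minimizers at the third step give non-isomorphic subgraphs and lead to outputs of different dimensions. In particular, \cite[Conjecture 4.1]{Ye} is false.
\end{Proposition}

\begin{proof}
By \cite[Theorem 2.7]{Ye}, the values of $\Lambda$ on $\FF_2^8$ at checks of weight $0,\dots,8$ are
\[163,\ 35,\ -5,\ -5,\ 3,\ 3,\ -5,\ -5,\ 35 .\]
On a subspace $U^\perp$, the value at a check $v$ is the average of these numbers over $v+U$. So a run may start with $e_1+e_2$ and $e_1+e_3$, both of value $-5$. Then $V_2=\{000,111\}\times\FF_2^5$. The values on $V_2$ are as follows, where the columns give the weight of the check on the last five coordinates.
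\[\begin{array}{l|rrrrrr}
&0&1&2&3&4&5\\\hline
\text{even weight on the first three}&37&5&1&1&-3&-3\\
\text{odd weight on the first three}&25&-3&-3&1&1&5
\end{array}\]
Thus $e_1+e_4$ and $e_4+e_5+e_6+e_7$ are both minimizers.

The first gives $\{0000,1111\}\times\FF_2^4$. This is a union of two cliques, so it has independence number at most $2$, and the output has dimension at most $1$.

The second gives a subspace containing $00011111$ and $11111000$, which span an independent set of size $4$. On this subspace the check $e_1+e_6+e_7$ leaves $7$ words of weight at most $4$. Hence $N(V_4)\le7$ in every continuation. Each further step at least halves $N$, so the run ends within six steps, and the output has dimension at least $2$.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:4}

For admissible primes, the worst-case guarantee of the graph spectral method is the Varshamov bound to within one dimension, while other eigenvalues give optimal codes. This answers Problems 4.1 and 4.4 of \cite{Ye} in that range. Our argument needs a field large enough for MDS codes, so it leaves the following question open.

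\begin{Problem}
For fixed $q$ and fixed $0<d/n<1-1/q$, can a run exceed Gilbert's bound by more than a polynomial factor?
\end{Problem}

The run in Theorem \ref{thm:main}(a) breaks ties in favour of Reed-Solomon codes. The lexicographic rule suggested in \cite{Ye} is covered by part (b), but not by part (a).

\begin{Problem}
For admissible $q$, does every run have defect $J-O(1)$?
\end{Problem}

Condition (B) needs $k$ to be even only for the pairing argument in Theorem \ref{thm:min}.

\begin{Problem}
Does Theorem \ref{thm:main} remain true for odd $k$ and $q\ge n^3$?
\end{Problem}

\end{document}
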